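\documentclass[12pt]{article}

\usepackage{amsmath,amsthm}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\bf E}}

\begin{document}

\begin{center}
\Large\textbf{On Simultaneous Attainment of the Bounds on Dependence Coefficients of Extreme Value Copulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kendall's coefficient $\tau$ of a bivariate extreme value copula does not exceed its upper tail dependence coefficient $\lambda$. We describe all multivariate extreme value copulas, and all stationary stochastically continuous max-stable fields, in which $\tau=\lambda$ for every pair of components. For pairs from an infinite exchangeable max-stable sequence with a given $\lambda$, we find the exact pointwise upper bound on the copula. In this class, as $\lambda\to0$, the largest Kendall and Spearman coefficients are equivalent to $\pi\lambda/4$ and $3\pi\lambda/8$. We also study them as $\lambda\to1$.
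\end{abstract}

\section{Introduction}

Extremes are usually recorded at many sites or for many assets, while their dependence is usually measured pair by pair. An inequality that is sharp for one pair may be far from sharp when all pairs have to fit into one model. We study this effect for extreme value copulas.

A \emph{max-stable\/} vector with unit Fr\'echet margins can be written as
$$
X_i=X[f_i],\qquad X[f]=\max_k\zeta_kf(e_k),
$$
where $(\zeta_k,e_k)$ is a Poisson process with intensity $\zeta^{-2}d\zeta\,\mu(de)$ and the \emph{spectral functions\/} $f_i$ are probability densities with respect to $\mu$. The same is true for stochastically continuous max-stable fields, and $\mu$ can be chosen to be a probability measure \cite{dH}. We have $X[\max\{f,g\}]=\max\{X[f],X[g]\}$, and functions with disjoint supports give independent variables. The copulas of max-stable vectors are the \emph{extreme value copulas}. Relations between spectral functions, or between their supports, are understood up to $\mu$-null sets.

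The copula of the pair $(X_1,X_2)$ is
$$
C(u,v)=uv\exp\Lambda(-\ln u,-\ln v),\qquad
\Lambda(x,y)=\int\min\{xf_1,yf_2\}\,d\mu .
$$
It determines the \emph{spectral measure}, which is the image of $(f_1+f_2)\mu$ under $f_1/(f_1+f_2)$. Pickands' \emph{dependence function\/} is $A(t)=1-\Lambda(1-t,t)$. Every convex function on $[0,1]$ between $\max\{t,1-t\}$ and $1$ is a dependence function.

The upper tail dependence coefficient is $\lambda=\Lambda(1,1)$. The coefficients of Spearman and Kendall are (see, e.g., \cite{KGT})
\begin{gather}
\rho=12\int_0^1\frac{dt}{(1+A)^2}-3,\label{rho}\\
\tau=\int_0^1\frac{t(1-t)}{A}\,dA'
=1-\int_0^1\frac{(A-tA')(A+(1-t)A')}{A^2}\,dt.\label{tau}
\end{gather}
Both decrease when $A$ increases, and for $\tau$ the decrease is strict by \cite[Lemma~3.1]{KGT}. Subscripts $ij$ will refer to the pair $(X_i,X_j)$.

Lebedev \cite{Leb} proved the sharp inequalities
\begin{equation}\label{leb}
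\frac{\lambda}{2-\lambda}\le\tau\le\lambda,\qquad
\frac{3\lambda}{4-\lambda}\le\rho\le1-16\left(\frac{1-\lambda}{4-\lambda}\right)^2 .
\end{equation}
He showed that $C$ lies above the Marshall--Olkin copula with $\Lambda=\lambda\min\{x,y\}$ and below one of the copulas
\begin{equation}\label{pareto}
\min\{u,v,u^{1-a}v^{1-b}\},\qquad a,b\ge0,\quad a+b=\lambda,
\end{equation}
all of which have $\tau=\lambda$. The inequality $\tau\le\lambda$ also follows from \cite[Lemma~1, Theorem~4]{DRS}. Bounds on $A$ for a given $\rho$ or $\tau$ are obtained in \cite{KGT}.

Can all pairs of components of one vector attain a bound in \eqref{leb} at once? For the lower bounds there is no obstruction. The Tawn--Molchanov model of Strokorb and Schlather \cite{SS} reproduces the coefficients $\lambda_{ij}$ of any max-stable vector, and all its pairs have the above Marshall--Olkin copulas. For the upper bounds the question does not seem to have been considered.

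To measure the obstruction, we call a bivariate copula (and its function $\Lambda$) \emph{extendible\/} if it is the copula of a pair from an infinite exchangeable max-stable sequence. Mai \cite{Mai} gave a canonical representation of such sequences. Mai and Scherer \cite{MS} showed that a symmetric extreme value copula need not be extendible and gave a necessary condition. To our knowledge, sharp upper bounds for a given $\lambda$ have not been found in this class.

Below we first describe the vectors and the stationary stochastically continuous fields with $\tau=\lambda$ for all pairs (Theorems~1 and~2). Then we find the exact pointwise bounds on extendible copulas (Theorem~3) and apply them to $\rho$ and $\tau$ (Theorem~4). The largest values of $\rho$ and $\tau$ at a fixed $\lambda\in(0,1)$ are estimated but not determined.

\section{Main Results and Discussion}

\begin{lemma}
We have $\tau_{ij}=\lambda_{ij}$ if and only if $f_i/f_j$ takes at most two values in\/ $[0,\infty]$ on the set\/ $\{f_i+f_j>0\}$.
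\end{lemma}

\begin{proof}
By Lebedev's upper bound and the strict monotonicity of $\tau$, equality holds exactly for the copulas \eqref{pareto}. For $a+b\le1$ we have
$$
\max\{x,y,(1-a)x+(1-b)y\}=\max\{(1-a)x,by\}+\max\{ax,(1-b)y\}.
$$
Hence these are exactly the copulas whose spectral measure is concentrated on at most two points.
\end{proof}

Put $\Omega_i=\{f_i>0\}$. By Lemma~1, a pair with $\tau_{ij}=\lambda_{ij}<1$ is of one of three types:

(a) the supports $\Omega_i$ and $\Omega_j$ are disjoint;

(b) one support is strictly contained in the other, and $f_i$ and $f_j$ are proportional on the smaller one;

(c) the supports coincide, and $f_i/f_j$ takes exactly two values there.

\begin{lemma}
Let a family of at least two densities have a common support\/ $\Omega$, and let all its pairs be of type\/ \textup{(c)}. Then at least one of the following holds.

\textup{(L)} There are densities $g,g'$ with disjoint supports such that every member has the form $f_i=p_ig+(1-p_i)g'$, $0<p_i<1$.

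\textup{(C)} There is $T\in(0,\infty)$ such that any $m\ge2$ members can be numbered modulo $m$ so that
\begin{equation}\label{cyc}
f_i=c_{i-1}\exp(T{\bf 1}_{D_i})f_{i-1},
\end{equation}
where $D_1,\dots,D_m$ is a partition of\/ $\Omega$ into non-null sets. The constants satisfy
\begin{equation}\label{cyc2}
c_1\cdots c_m=e^{-T},\qquad \int_{D_i}f_i\,d\mu=\frac{1-c_{i-1}}{1-e^{-T}} .
\end{equation}
\end{lemma}

\begin{proof}
Fix a member $f_o$. For $i\ne o$ write $\ln(f_i/f_o)=T_i{\bf 1}_{B_i}+{\rm const}$, where $T_i>0$ and both $B_i$ and $B_i^c=\Omega\setminus B_i$ are non-null. If all the partitions $\{B_i,B_i^c\}$ coincide, we get (L).

Suppose that $i$ and $j$ have different partitions. The function $T_i{\bf 1}_{B_i}-T_j{\bf 1}_{B_j}$ equals $T_i$, $-T_j$, $T_i-T_j$, $0$ on the sets $B_i\setminus B_j$, $B_j\setminus B_i$, $B_i\cap B_j$, $B_i^c\cap B_j^c$, respectively. At least three of these sets are non-null, and only the last two values can coincide. The function takes just two values, so $T_i=T_j$ and the sets $B_i,B_j$ are strictly nested.

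Thus, if two different partitions occur, all $T_i$ have a common value $T$. Moreover, no partition occurs twice. Indeed, $B_i=B_j$ would give $f_i=f_j$, and if $B_j=B_i^c$, then no third set $B_k$ can be nested with both. So the sets $B_i$, together with $B_o=\emptyset$, form a chain.

Number any $m$ members so that $B_1\subset\dots\subset B_m$. Put $D_i=B_i\setminus B_{i-1}$ for $i\ge2$, and let $D_1$ be the rest of $\Omega$. This gives \eqref{cyc}. Multiplying these equations gives the first relation in \eqref{cyc2}, and integrating $c_{i-1}f_{i-1}=\exp(-T{\bf 1}_{D_i})f_i$ gives the second.
\end{proof}

Consider a finite directed graph without loops in which \emph{at most one arc leaves each vertex}. Give the arc leaving $j$ a weight $c_j>0$, so that the product of the weights along each cycle is less than $1$. Take independent $Z_i$ with ${\bf P}(Z_i\le z)=e^{-b_i/z}$, $z>0$, where $b_i\ge0$, and consider the equations
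\begin{equation}\label{net}
X_i=\max\Bigl\{Z_i,\ \max_{j\to i}c_jX_j\Bigr\}.
\end{equation}
Iteration shows that their only finite solution is $X_i=\max_kw_{ki}Z_k$. Here $w_{ii}=1$, and $w_{ki}$ is the product of the weights along the simple path from $k$ to $i$, or $0$ if there is no such path. For each cycle $i\to j\to i$ of length two, we may adjoin finitely many further components of the form
\begin{equation}\label{extra}
\max\{\alpha X_i,\alpha'X_j\},\qquad \alpha,\alpha'>0 .
\end{equation}
If no component is identically zero, we call the result a \emph{network vector}. Without cycles, \eqref{net} is a special case of the recursive max-linear model of \cite{GK}.

\begin{theorem}
A $d$-variate extreme value copula with $\lambda_{ij}<1$ for $i\ne j$ satisfies $\tau_{ij}=\lambda_{ij}$ for all pairs if and only if it is the copula of a network vector.
\end{theorem}

The assumption $\lambda_{ij}<1$ only excludes repeated components.

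\begin{proof}
Take a network vector. Its spectral functions are $k\mapsto b_kw_{ki}$, up to normalization. Fix vertices $i\ne j$ and follow the arcs from a vertex $k$. If we meet $i$ first, then $(w_{ki},w_{kj})=w_{ki}(1,w_{ij})$. If we meet $j$ first, this vector equals $w_{kj}(w_{ji},1)$. Otherwise it is zero. So Lemma~1 applies to the pair $i,j$.

When $i,j$ form a cycle, the same computation covers any two variables among $X_i$, $X_j$ and \eqref{extra}. Let $l$ be another vertex of the same connected component. If $w_{kl}>0$, then $(w_{ki},w_{kj})=w_{kl}(w_{li},w_{lj})$. Hence the ratio of the spectral functions of $X_l$ and \eqref{extra} has a single nonzero value. Finally, different connected components are independent. This proves sufficiency.

Conversely, let $\tau_{ij}=\lambda_{ij}$ for all pairs. Then any two supports are nested or disjoint. Call an index \emph{upper\/} if its support is maximal, and \emph{lower\/} otherwise. By (b), the density of a lower index is a normalized restriction of any density with a larger support. So distinct lower indices have distinct supports.

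If a maximal support belongs to one index $i$, put $D_i=\Omega_i$ and draw no arc from $i$. If it belongs to several indices, apply Lemma~2. In case (C) we take the sets $D_i$ from \eqref{cyc} and draw the arcs $i-1\to i$ with weights $c_{i-1}$, whose product is less than $1$. In case (L), let $p_i$ be the largest and $p_j$ the smallest coefficient. Every other member satisfies
$$
f_k=\max\left\{\frac{p_k}{p_i}f_i,\ \frac{1-p_k}{1-p_j}f_j\right\},
$$
so $X_k$ is of the form \eqref{extra}, and we set it aside. The pair $f_i,f_j$ satisfies (C), and we proceed as before.

For a lower index $j$ put $D_j=\Omega_j$, and take the smallest support strictly containing $\Omega_j$. If it belongs to one index $i$, draw the arc $j\to i$. Otherwise it carries a cycle. The densities of this cycle are proportional on $\Omega_j$, so by \eqref{cyc} the set $\Omega_j$ lies in one of its sets $D_i$, and we draw $j\to i$. In both cases define $c_j$ by $f_i=c_jf_j$ on $\Omega_j$.

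Let $E_i$ be $D_i$ with the supports of all lower $j\to i$ removed. The sets $E_i$ are disjoint. For each arc $j\to i$ we have $c_jf_j\le f_i$. Equality holds on $\Omega_j$ if $j$ is lower, and outside $D_i$ if $j$ is upper. Therefore
$$
f_i=\max\Bigl\{f_i{\bf 1}_{E_i},\ \max_{j\to i}c_jf_j\Bigr\},
$$
which gives \eqref{net} with the independent variables $Z_i=X[f_i{\bf 1}_{E_i}]$.
\end{proof}

Paths and cycles have continuous analogues. For $0<T\le\infty$, let $Y_T(r)$, $r\in\mathbb R$, be the stationary max-stable process with the following spectral functions with respect to Lebesgue measure:
$$
f_r(x)=\frac{e^{-((r-x)\bmod T)}}{1-e^{-T}}\ \text{ on }[0,T),\qquad
f_r(x)=e^{-(r-x)}{\bf 1}\{x\le r\}\ \text{ on }\mathbb R,
$$
for $T<\infty$ and $T=\infty$ respectively.

\begin{theorem}
A stationary stochastically continuous max-stable field $X(z)$, $z\in\mathbb R^\nu$, with unit Fr\'echet margins has $\tau=\lambda$ for all pairs of sites if and only if it has the finite-dimensional distributions of\/ $Y_T(\langle a,z\rangle)$ for some $a\in\mathbb R^\nu$ and\/ $0<T\le\infty$.
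\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~1. To prove necessity, let $\lambda(w)$ be the tail dependence coefficient at lag $w$, so that $\lambda(w)\to1$ as $w\to0$. The values of $f_{z+w}/f_z$ are determined by the spectral measure and hence do not depend on $z$. For small $w$, type (a) is impossible, so either $\Omega_z\subseteq\Omega_{z+w}$ for all $z$, or the reverse inclusion holds for all $z$. Every lag is an integer multiple of a small one, so any two supports are nested. If all $f_z$ coincide, take $a=0$. Assume that they do not.

Suppose that type (b) occurs. Then every support is strictly contained in another one, which excludes type (c). So $f_{z+w}=e^{-\chi(w)}f_z$ on the smaller support, with $\lambda(w)=e^{-|\chi(w)|}$. Looking at the smallest of three supports, we see that $\chi$ is additive. It is continuous at $0$, so $\chi(w)=\langle a,w\rangle$. Order finitely many sites by increasing $\langle a,z_i\rangle$. The values of the field there satisfy \eqref{net} on a path, with $c_{i-1}=e^{-\chi(z_i-z_{i-1})}$, $b_1=1$ and $b_i=1-c_{i-1}$ for $i\ge2$. The same holds for $Y_\infty(\langle a,z\rangle)$, so the distributions coincide.

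Otherwise all supports are equal, and Lemma~2 applies to the distinct $f_z$. In case (L) we would have $|p_{z+w}-p_z|=1-\lambda(w)$. Then $p$ is continuous, so $p_{z+w}-p_z$ does not depend on $z$. Since $p$ is bounded, it is constant, contrary to our assumption.

So (C) holds. If $\lambda(w)<1$, the ratio $f_{z+w}/f_z$ takes the values $e^{-\chi(w)}$ and $e^{T-\chi(w)}$ for some $\chi(w)\in(0,T)$. Put $\chi(w)=0$ if $\lambda(w)=1$. Then $\chi$ is additive modulo $T$, and \eqref{cyc2} gives
$$
1-\lambda(w)=\frac{(1-e^{-\chi(w)})(1-e^{\chi(w)-T})}{1-e^{-T}} .
$$
Thus $\chi$ is a continuous homomorphism into $\mathbb R/T\mathbb Z$, that is, $\chi(w)=\langle a,w\rangle\bmod T$. Number finitely many sites with distinct densities as in \eqref{cyc}. Then $c_{i-1}=e^{-\chi(z_i-z_{i-1})}$, and the first relation in \eqref{cyc2} says that the points $\langle a,z_i\rangle$ go round the circle once in this order. The second relation gives the $b_i$ in \eqref{net}. So the distribution is determined by $a$ and $T$, and it is that of $Y_T(\langle a,z\rangle)$.
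\end{proof}

The process $Y_\infty$ is the max-autoregressive process, which also appears in the description of stationary Markov max-stable processes in \cite{DE}.

Symmetry is incompatible with the upper bound. In Theorem~2, an isotropic field with $\nu\ge2$ must have $a=0$. Also, no exchangeable max-stable triple has $0<\tau=\lambda<1$. Indeed, type (b) is not symmetric, case (L) would need three equidistant numbers $p_i$, and case (C) would need both $c_i=e^{-T/2}$ and $c_1c_2c_3=e^{-T}$. We now find how far below the upper bounds an extendible copula has to stay.

The extendible functions $\Lambda$ form a convex set, as is seen from $\max\{pX,(1-p)X'\}$ with independent sequences $X,X'$. This set is compact under pointwise convergence, because sequences with fixed margins are tight and weak limits preserve exchangeability and max-stability. It contains all functions
\begin{equation}\label{mix}
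\Lambda(x,y)=\E\min\{xW,yW'\},
\end{equation}
where $W,W'\ge0$ are conditionally i.i.d.\ and $\E W=1$: use an infinite conditionally i.i.d.\ sequence as the spectral functions. For \emph{any\/} $d$-variate extreme value copula, the average
\begin{equation}\label{avg}
\bar\Lambda=\frac1{d^2}\sum_{i,j=1}^d\Lambda_{ij},\qquad \Lambda_{ii}(x,y)=\min\{x,y\},
\end{equation}
is of the form \eqref{mix}. To see this, draw $e$ from the probability measure $\mu$ and sample $W,W'$ with replacement from $f_1(e),\dots,f_d(e)$. Letting $d\to\infty$ for an exchangeable sequence shows that every extendible $\Lambda$ is a limit of functions \eqref{mix}.

For $h\ge0$ and $0<\omega\le\pi/2$, define $n$, $\eta$ and $\xi$ by
\begin{equation}\label{par}
n=\left\lfloor\frac\pi\omega\right\rfloor,\qquad \eta=\pi-n\omega,\qquad
\tanh\frac\xi2=\frac{\tan(\eta/2)}{\tan(\omega/2)}\tanh\frac h2,
\end{equation}
and put
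$$
\beta(\omega,h)=\frac{2(\cosh h-\cos\omega)}{1+e^{nh+\xi}},\qquad \beta(0,h)=0 .
$$
Note that $\xi=0$ for $\omega=\pi/n$, and that $\beta$ is continuous from the left in $\omega$.

\begin{lemma}
Let $W,W'\ge0$ be i.i.d.\ and integrable, $h>0$, and\/ $0\le\omega\le\pi/2$. Then
\begin{equation}\label{key}
\E\min\{e^hW,e^{-h}W'\}\le\cos\omega\;\E\min\{W,W'\}+\beta(\omega,h)\,\E W .
\end{equation}
If $\omega>0$ and $\pi/\omega$ is not an integer, equality holds for some distribution on\/ $\{e^{2h},e^{4h},\dots,e^{2nh}\}$.
\end{lemma}

\begin{proof}
Put $q=e^h$, $\gamma=\cos\omega$ and $S(s)={\bf P}(W>s)$. Then \eqref{key} reads
$$
\int_0^\infty S(s)\bigl(\gamma S(s)+\beta-qS(q^2s)\bigr)\,ds\ge0 .
$$
For $\omega=0$ this is the Cauchy--Schwarz inequality. By left continuity we may assume $\eta>0$, and by truncation that $W$ is bounded. Substitute $s=s_0q^{2k}$ with $s_0\in[1,q^2)$. It suffices to prove that
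$$
F=\sum_{k\in\mathbb Z}q^{2k}S_k(\gamma S_k+\beta-qS_{k+1})\ge0
$$
for nonincreasing sequences in $[0,1]$ that vanish for large $k$. Setting $S_k=1$ for $k\le-N$ changes $F$ by $O(q^{-2N})$. So we may take a minimizer of $F$ among the nonincreasing sequences equal to $1$ for $k\le-N$ and to $0$ for $k\ge N$.

We have
$$
q^{-2k}\,\partial F/\partial S_k=2\gamma S_k+\beta-qS_{k+1}-S_{k-1}/q .
$$
Suppose that $S_{i-1}>S_i=\dots=S_j>S_{j+1}$ with $i<j$. We may raise $S_i$ or lower $S_j$, so this expression is nonnegative at $i$ and nonpositive at $j$. But it is strictly smaller at $i$ than at $j$, a contradiction. A shift of the index multiplies $F$ by a positive factor, so we may assume that
$$
1=S_0>S_1>\dots>S_m=0
$$
for some $m\ge1$. Then $F$ has an unconstrained local minimum in $S_1,\dots,S_{m-1}$.

Put $c=1/(1+e^{nh+\xi})$, so that $\beta=c(q+1/q-2\gamma)$, and let $\varphi_k=q^k(S_k-c)$. The $k$th term of $F$ equals
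$$
\gamma\varphi_k^2-\varphi_k\varphi_{k+1}+c\,(q^{k-1}\varphi_k-q^k\varphi_{k+1})+c^2q^{2k}(1/q-\gamma).
$$
Sum over $k\le m-1$, using $\varphi_k=q^k\varphi_0$ for $k\le0$ and $\varphi_m=-cq^m$. This gives
\begin{equation}\label{F}
2F=\sum_{k=0}^{m-1}\bigl(\gamma\varphi_k^2+\gamma\varphi_{k+1}^2-2\varphi_k\varphi_{k+1}\bigr)
+(\varphi_m^2-\varphi_0^2)K(\omega,h)\sin\omega,
\end{equation}
where, for $0<x<\pi$ and $y>0$,
$$
K(x,y)=\frac{1-\cos x\cosh y}{\sin x\sinh y}
=\frac12\left(\frac{\tan(x/2)}{\tanh(y/2)}-\frac{\tanh(y/2)}{\tan(x/2)}\right).
$$

For $m\ge2$, the quadratic part of \eqref{F} in $\varphi_1,\dots,\varphi_{m-1}$ has smallest eigenvalue $2(\cos\omega-\cos(\pi/m))$, as in the discrete Wirtinger inequality \cite{FTT}. At a local minimum it is nonnegative. Hence $m\le n$, so $m\omega<\pi$ and the quadratic part is positive definite. For fixed $\varphi_0,\varphi_m$, the sum in \eqref{F} is minimal at the solution of $\varphi_{k-1}+\varphi_{k+1}=2\gamma\varphi_k$, namely
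\begin{equation}\label{sin}
\varphi_k=\frac{\varphi_0\sin(m-k)\omega+\varphi_m\sin k\omega}{\sin m\omega},
\end{equation}
where it equals
$$
\frac{\sin\omega}{\sin m\omega}\bigl((\varphi_0^2+\varphi_m^2)\cos m\omega-2\varphi_0\varphi_m\bigr).
$$
Put $\theta=\pi-m\omega=(n-m)\omega+\eta$ and $H=(n-m)h+\xi$. Then $\varphi_m=-e^{-H}\varphi_0$, and we obtain
\begin{equation}\label{Fmin}
F=\varphi_0^2e^{-H}\sin\omega\,\sinh H\,\bigl(K(\theta,H)-K(\omega,h)\bigr).
\end{equation}
Since $\tan$ is superadditive on $[0,\pi/2)$ and $\tanh$ is subadditive on $[0,\infty)$, \eqref{par} yields
$$
\frac{\tan(\theta/2)}{\tanh(H/2)}\ge
\frac{(n-m)\tan(\omega/2)+\tan(\eta/2)}{(n-m)\tanh(h/2)+\tanh(\xi/2)}
=\frac{\tan(\omega/2)}{\tanh(h/2)} .
$$
Thus $F\ge0$, and \eqref{key} is proved.

For the equality case, take $m=n$, $\varphi_0=1-c$, $\varphi_n=-cq^n$, and define $S_1,\dots,S_{n-1}$ through \eqref{sin}. Then $F=0$ by \eqref{Fmin}. We must check that this sequence is nonincreasing. We use the inequalities
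$$
\frac{\cos x-e^{-y}}{\sin x}\le\frac{\tanh(y/2)}{\tan(x/2)}\le\frac{e^y-\cos x}{\sin x},
$$
which follow from $\cot(x/2)=(1+\cos x)/\sin x$ and $1-e^{-y}\le2\tanh(y/2)\le e^y-1$. The middle term is the same at $(\eta,\xi)$ and at $(\omega,h)$. Hence
$$
\frac{\varphi_1}{\varphi_0}=\gamma+\sin\omega\,\frac{\cos\eta-e^{-\xi}}{\sin\eta}\le q,\qquad
\frac{\varphi_{n-1}}{\varphi_n}=\gamma-\sin\omega\,\frac{e^{\xi}-\cos\eta}{\sin\eta}\le\frac1q .
$$
Since $\varphi_0>0>\varphi_n$, the numbers $q^k(S_k-S_{k+1})=\varphi_k-\varphi_{k+1}/q$ are nonnegative for $k=0$ and $k=n-1$. They satisfy the same recurrence as $\varphi_k$. By formula \eqref{sin} with $m=n-1$, they are nonnegative for all intermediate $k$. The distribution ${\bf P}(W=q^{2k+2})=S_k-S_{k+1}$, $0\le k<n$, gives equality in \eqref{key}.
\end{proof}

\begin{theorem}
For any extendible copula with a given $\lambda\in[0,1]$ and all $x,y>0$,
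\begin{equation}\label{point}
\lambda\min\{x,y\}\le\Lambda(x,y)\le
\sqrt{xy}\inf_{0\le\omega\le\pi/2}\bigl\{\lambda\cos\omega+\beta(\omega,h)\bigr\},
\end{equation}
where $h=\frac12|\ln(x/y)|$. For every $\lambda$ and every point $(x,y)$, each bound is attained by an extendible copula with this $\lambda$.
\end{theorem}

\begin{proof}
The lower bound is that of \cite{Leb}. It is extendible, being a convex combination of $0$ and $\min\{x,y\}$.

The upper bound equals $\lambda x$ for $x=y$, so let $h>0$. Put $R(h)=\Lambda(e^h,e^{-h})$. By symmetry and homogeneity, $\Lambda(x,y)=\sqrt{xy}\,R(h)$. Applying Lemma~3 conditionally in \eqref{mix} and passing to the limit, we get
\begin{equation}\label{line}
R(h)\le\lambda\cos\omega+\beta(\omega,h).
\end{equation}

For fixed $h$, the pairs $(\lambda,R(h))$ of extendible copulas form a compact convex set. Each line in \eqref{line} touches this set. This follows from Lemma~3 if $\pi/\omega$ is not an integer (rescale $W$ to mean $1$), and from compactness and left continuity if it is. For $\omega=0$ the contact is at the origin.

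The set contains $(0,0)$ and $(1,e^{-h})$ and lies below the graph of $\min\{\lambda,e^{-h}\}$. This settles $\lambda=0$ and $\lambda=1$, since $\beta(\pi/2,h)=e^{-h}$. It also shows that at each $\lambda\in(0,1)$ the upper boundary has a supporting line with slope in $[0,1]$. That line is one of the lines in \eqref{line}, so the bound is attained.
\end{proof}

Unlike in \eqref{pareto}, where two atoms of the spectral measure suffice, the extremal distributions in Lemma~3 live on geometric progressions whose length $n$ grows as $\omega\to0$.

The lower bounds in \eqref{leb} remain sharp for extendible copulas. Let $\tau^+(\lambda)$ and $\rho^+(\lambda)$ be the suprema of $\tau$ and $\rho$ over extendible copulas with a given $\lambda$. Put $a_n=\cos(\pi/n)$, $\sigma_n=n(1-a_n)/2$, and
$$
\kappa=\sum_{n=2}^\infty(a_{n+1}-a_n)(\sigma_n+\sigma_{n+1})=1.382\ldots
$$

\begin{theorem}
For\/ $0<\lambda<1$ we have
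\begin{equation}\label{all}
\tau^+(\lambda)\le\lambda^2+\lambda\int_\lambda^1\frac{dw}{1-\lambda w+w^2}<\lambda .
\end{equation}
As $\lambda\to0$, each of the ratios $\tau^+(\lambda)/(\pi\lambda/4)$ and $\rho^+(\lambda)/(3\pi\lambda/8)$ equals
\begin{equation}\label{zero}
1-\frac{\pi^2(\pi^2-8)+o(1)}{8\ln^2\lambda}.
\end{equation}
As $\lambda\to1$, we have $1-\rho^+(\lambda)\sim\frac83(1-\lambda)^2$ and
\begin{equation}\label{one}
\kappa-o(1)\le\frac{1-\tau^+(\lambda)}{1-\lambda}\le\frac75+o(1).
\end{equation}
\end{theorem}

\begin{proof}
1. By \eqref{line} with $\omega=0$, the function $A$ lies above the dependence function $\max\{t,1-t,1-\lambda\sqrt{t(1-t)}\}$. We compute $\tau$ for the latter by the first formula in \eqref{tau}. The kink at $t=\lambda^2/(1+\lambda^2)$ and its mirror image contribute $\lambda^2/2$ each. The smooth part gives the integral term in \eqref{all}, by symmetry and the substitution $w^2=t/(1-t)$. This copula has the same $\lambda$ and is not of the form \eqref{pareto}, which proves the strict inequality.

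2. Let $\lambda\to0$ and $L=\ln(1/\lambda)$. The substitution $t=1/(1+e^{2h})$ gives
$$
J=\int_0^1(1-A)\,dt=\frac12\int_0^\infty\frac{R(h)}{\cosh^3h}\,dh .
$$
We have $1-\lambda/2\le A\le1$ and $\int t(1-t)\,dA'=2J$. So \eqref{rho} and \eqref{tau} yield $\tau=2J(1+O(\lambda))$ and $\rho=3J(1+O(\lambda))$ uniformly. We will use
\begin{equation}\label{int}
\int_0^\infty\frac{dh}{\cosh^3h}=\frac\pi4,\qquad
\int_0^\infty\frac{h^2\,dh}{\cosh^3h}=\frac{\pi(\pi^2-8)}{16}.
\end{equation}

Fix $h,\varepsilon>0$, and take $\omega=\pi/n$ with $n=\lceil(1+\varepsilon)L/h\rceil$ in \eqref{line}. Then $R(h)/\lambda\le\cos(\pi/n)+2\lambda^\varepsilon\cosh h$. Since $\varepsilon$ is arbitrary, along any sequence of extendible copulas with $\lambda\to0$ we have
$$
\liminf L^2\bigl(1-R(h)/\lambda\bigr)\ge\pi^2h^2/2 .
$$
As $R\le\lambda$, Fatou's lemma and \eqref{int} show that $J/(\pi\lambda/8)$ is at most \eqref{zero}.

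For the converse, take i.i.d.\ variables in \eqref{mix} with $W=e^V/\E e^V$, where $V$ has density $k_\varepsilon e^{-v/2}\sin\varepsilon v$ on $[0,\pi/\varepsilon]$. Here $k_\varepsilon\sim1/(4\varepsilon)$ as $\varepsilon\to0$, and $\E e^V=e^{\pi/(2\varepsilon)}$. Direct integration gives
$$
R(h)=\frac{\pi k_\varepsilon^2}{2\varepsilon}\,e^{-\pi/(2\varepsilon)}
\int_{-\infty}^\infty e^{-|w|/2}g(\varepsilon|w-2h|)\,dw,
$$
where $g(x)=((\pi-x)\cos x+\sin x)/\pi$ for $x\le\pi$ and $g(x)=0$ for $x>\pi$. For all $x\ge0$ we have $g(x)=1-x^2/2+O(x^3)$. Hence $L\sim\pi/(2\varepsilon)$ and, uniformly in $h\ge0$,
$$
R(h)/\lambda=1-2\varepsilon^2h^2+O\bigl(\varepsilon^3(1+h^3)\bigr).
$$
By \eqref{int}, $J/(\pi\lambda/8)$ equals \eqref{zero} for these copulas. Since $\lambda=R(0)$ is continuous in $\varepsilon$, all small $\lambda>0$ occur.

3. Now let $\delta=1-\lambda\to0$, and put $s=|1-2t|=\tanh h$. For fixed $n$ and $s\le4\delta$, inequality \eqref{line} with $\omega=\pi/n$ gives
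$$
2A(t)-1\ge\frac{a_n\delta+(\cosh h-a_n)\tanh(nh/2)}{\cosh h}=a_n\delta+\sigma_ns+O(\delta^2).
$$
Fix $N\ge3$ and $\varepsilon\in(0,1)$, and put
$$
\psi(s)=\max_{2\le n\le N}\{(1-\varepsilon)a_n\delta+\sigma_ns\}.
$$
The line with $n=2$ is $s$ itself. Since $\sigma_n\le3/4$ for $n\ge3$, we have $\psi(s)=s$ for $s\ge4\delta$. So for small $\delta$ the function $(1+\psi(|1-2t|))/2$ is a dependence function lying below $A$. The second formula in \eqref{tau} gives
$$
1-\tau\ge\int_0^1(1-\psi'^2)\,ds+O(\delta^2)=\int_0^1s\,d(\psi'^2)+O(\delta^2).
$$
A kink between the lines $i$ and $j$ contributes $(1-\varepsilon)\delta\,|a_i-a_j|(\sigma_i+\sigma_j)$ to the last integral. Hence the integral is $2(1-\varepsilon)\delta$ times the area under the least concave majorant of the points $(a_n,\sigma_n)$, $2\le n\le N$. This area is at least the area under the polygonal line through all these points. Letting $N\to\infty$ and $\varepsilon\to0$ proves the lower bound in \eqref{one}.

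4. Put $G(s)=A(t)-\max\{t,1-t\}$, with $s$ as above. Since $A=1/2+O(\delta)$ for $s\le3\delta$, formula \eqref{rho} gives
\begin{equation}\label{rhoG}
1-\rho\ge\left(\frac{64}9+O(\delta)\right)\int_0^{3\delta}G(s)\,ds,
\end{equation}
with equality if $G$ vanishes for $s>3\delta$. To estimate the integral we adapt the classical inequality between Gini's mean difference and the variance \cite{Gl}.

In \eqref{mix} write $W=Q(U)$ and $W'=Q(U')$. Here $Q$ is the conditional quantile function, and $U,U'$ are uniform on $[0,1]$ and independent of each other and of $Q$. We have
$$
G(s)=\tfrac12\E\bigl(W'-W-s(W+W')\bigr)_+,\qquad \delta=\E(W'-W)_+=\E(2U-1)W .
$$
Bound the positive part from below by its argument times the indicator of $\{U'-U>s/(3\delta)\}$. Integrating in $s$ and using symmetry, we get
$$
\int_0^{3\delta}G\,ds\ge\frac{3\delta}4\E(U'-U)(W'-W)-\frac{9\delta^2}4\E(U'-U)^2W .
$$
The first expectation equals $\delta$. The function $\bar Q(u)=\E Q(u)$ is nondecreasing with integral $1$. By Jensen's inequality, the second expectation is at most
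$$
\tfrac16+\E(\bar Q(U)-1)_+\le\tfrac16+\E(\bar Q(U)-\bar Q(U'))_+=\tfrac16+\delta .
$$
So the integral is at least $3\delta^2/8-9\delta^3/4$. This passes to limits of \eqref{mix}, and \eqref{rhoG} gives $1-\rho^+\ge\frac83\delta^2+O(\delta^3)$.

5. Finally, take $W,W'$ independent and uniform on $[1-\varepsilon,1+\varepsilon]$. The variable $\Delta=(W-W')/(2\varepsilon)$ has density $1-|x|$ on $[-1,1]$, and $\delta=\varepsilon/3$. Put $t=(1+\varepsilon x)/2$. For $|x|\ge1$ we have $A(t)=\max\{t,1-t\}$. For $|x|\le1$ we have $(1-t)W-tW'=\varepsilon(\Delta-x)+O(\varepsilon^2)$. Hence, as $\varepsilon\to0$,
$$
A-tA'=\E\bigl[W;\,(1-t)W>tW'\bigr]\to{\bf P}(\Delta>x),
$$
and likewise $A+(1-t)A'\to{\bf P}(\Delta<x)$. Therefore
\begin{gather*}
1-\tau\sim2\varepsilon\int_{-1}^1{\bf P}(\Delta>x){\bf P}(\Delta<x)\,dx=\frac{7\varepsilon}{15}=\frac75\,\delta,\\
\int_0^{3\delta}G\,ds\sim\varepsilon^2\int_0^1\E(\Delta-x)_+\,dx=\frac{\varepsilon^2}{24}=\frac38\,\delta^2 .
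\end{gather*}
Together with the equality case of \eqref{rhoG}, this proves the remaining bounds.
\end{proof}

The table compares the limiting constants of Theorem~4 with those of \eqref{leb}.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & lower bound & upper bound, & upper bound,\\
 & & extendible & one pair\\ \hline
$\tau/\lambda$, $\lambda\to0$ & $1/2$ & $\pi/4$ & $1$\\
$\rho/\lambda$, $\lambda\to0$ & $3/4$ & $3\pi/8$ & $3/2$\\
$(1-\tau)/(1-\lambda)$, $\lambda\to1$ & $2$ & in $[1.38,\,1.4]$ & $1$\\
$(1-\rho)/(1-\lambda)^2$, $\lambda\to1$ & $\infty$ & $8/3$ & $16/9$\\ \hline
\end{tabular}
\end{center}

For the Gumbel copula, where $\tau=1-\log_2(2-\lambda)$, the constants in the first and third rows are $0.721\ldots$ and $1.442\ldots$ Its curve runs well inside the region \eqref{leb}, but at both ends it is close to the upper boundary for extendible copulas.

The constant $\pi/4$ also appears without any symmetry assumption. By \cite[Lemma~3.2]{KGT} we have $A\ge1/(1+\tau)$, so \eqref{tau} gives $\tau/(1+\tau)\le2\int_0^1(1-A)\,dt$. Apply \eqref{point} with $\omega=0$ to the average \eqref{avg} at $(1-t,t)$, integrate in $t$, and remove the diagonal terms. For every $d$-variate extreme value copula this yields
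$$
\binom d2^{-1}\sum_{i<j}\left(\frac{\tau_{ij}}{1+\tau_{ij}}-\frac\pi4\,\lambda_{ij}\right)\le\frac{\pi-2}{4(d-1)} .
$$
By \eqref{zero}, no inequality of this form with a right-hand side tending to $0$ as $d\to\infty$ holds with a constant smaller than $\pi/4$.

\end{document}
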